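\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pro}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Decoupling Inequalities without a Filtration\\ for the Moments of Sums over Ignorable Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=\sum_{i\in T}X_i$ be a sum of finitely many independent real random variables over an ignorable sample $T$. This means that the conditional probability of $\{T=A\}$, given all the variables, depends only on those indexed by $A$. Such a sample need not be obtainable by observing one variable at a time, so martingale methods do not apply. Let $S'$ be the sum over $T$ of an independent copy of the variables. We prove the decoupling inequality
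\[
\|S\|_p\le C_p\|S'\|_p,\qquad 1\le p<\infty .
\]
The best constant is universally bounded on the set of $p$ at distance at least $e^{-p}$ from the even integers. For these exponents, Hitczenko's theorem therefore needs no filtration. Some restriction on $p$ is necessary: although $C_2=\sqrt2$, we have $C_p\to\infty$ as $p$ decreases to any even integer. For centered variables, the reverse inequality $\|S'\|_p\le c_p\|S\|_p$ holds for all ignorable samples if and only if
\[
p\in[2,4]\cup[6,8]\cup[10,12]\cup\cdots .
\]
We also determine which Burkholder--Davis--Gundy inequalities between $\E|X|^p$ and $\E\tau^{p/2}$ follow from Wald's identity $\E e^{\lambda X-\lambda^2\tau/2}=1$ alone, with $\tau$ bounded, and find the sharp upper constant for every $p>0$. Our counterexamples use randomized samples.
\end{abstract}

\section{Introduction}

\subsection{Background of Decoupling and Ignorable Sampling}

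Tangent decoupling compares the sum of an adapted sequence $\{d_k\}$ with the sum of a conditionally independent sequence $\{e_k\}$ having the same conditional laws. By the work of Zinn (1985 \cite{Zinn}) and Hitczenko (1988 \cite{H88}), the two sums have comparable $L^p$-norms for every $1<p<\infty$ when the $d_k$ are martingale differences. Klass (1988 \cite{Klass}) proved a decoupling inequality for randomly stopped sums. Hitczenko (1994 \cite{H94}) then showed that all real adapted sequences satisfy
\begin{equation}\label{hit}
\Big\|\sum d_k\Big\|_p\le C\Big\|\sum e_k\Big\|_p,\qquad p\ge1,
\end{equation}
with $C$ independent of $p$. Recently, de la Pe\~na, Yao, Alemayehu and de la Pe\~na \cite{source} found the best constant $\sqrt2$ for $p=2$ and proposed the study of higher even moments. They applied decoupling to two kinds of sums over a random index set, namely estimators from sampling designs and randomly stopped sums.

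These two applications have a common generalization, in which the sample $T$ may depend on the data, but only through the values that it contains. This is the \emph{missing at random} condition of Rubin (1976 \cite{Rubin}) and the usual assumption on adaptive sampling designs \cite{TS}. In probability theory such sets are called \emph{local sets} \cite{SS,KS}. We call them ignorable samples. Tangent decoupling corresponds to samples that are collected sequentially, but many ignorable samples cannot be collected in this way \cite{RG,KS}. The second moment argument of \cite{source} nevertheless extends to all of them (Theorem \ref{thm:second}). This raises the question of how much of decoupling theory depends on the existence of a filtration. Stopping times and good-$\lambda$ inequalities, on which the classical proofs rest, are no longer available.

In this paper we answer the question for moments. Let $C_p$ be the best constant in $\|S\|_p\le C_p\|S'\|_p$ over all ignorable samples, where $S$ is the observed sum and $S'$ is its decoupled version. Let $\Delta_p$ be the distance from $p$ to the even integers. We show that $C_p$ is finite for every $p\ge1$, and that
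\[
C_p\le C\Big(1+\frac{\log(1/\Delta_p)}{p}\Big)
\]
when $p$ is not even. In contrast with \eqref{hit}, the constant is unbounded immediately to the right of every even integer. For example, $C_{2+\delta}$ has order $\sqrt{\log(1/\delta)}$ as $\delta\downarrow0$. For centered variables, the reverse inequality holds precisely on the set
\[
\PP:=\bigcup_{j\ge0}\,[4j+2,\,4j+4].
\]
Thus it is true for $p=3,4,6,7$ and false for $p=3/2,5,9$.

The closest earlier results without a filtration concern even exponents. For centered $X_i$, products of distinct variables $\one_{\{i\in T\}}X_i$ have mean zero. For even $p$, a square function bound then follows from Pisier (2000 \cite{Pisier}) or Gressman, Pierce, Roos and Yung (2024 \cite{GPRY}); see Zhang \cite{Zhang} for converse estimates. Those arguments expand the $p$-th power. We instead integrate likelihood ratios over their parameter. This idea is classical in sequential analysis, and appears in Shepp (1967 \cite{Shepp}) and in the method of mixtures of de la Pe\~na, Klass and Lai (2004 \cite{DKL}). Our sharp constants should be compared with those of Davis (1976 \cite{Davis}) for stopped Brownian motion, whose method of majorizing by a special function we also use.

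Section \ref{sec:wald} gives the sharp moment bounds implied by Wald's identity and constructs the extremal samples. Sections \ref{sec:upper} and \ref{sec:lower} contain the main results, Theorems \ref{thm:upper} and \ref{thm:lower}. Section \ref{sec:app} treats second moments and gives applications.

\subsection{Definitions and constructions of ignorable samples}

Throughout, $I$ is a finite set and $\xi_A=(\xi_i)_{i\in A}$. The letter $G$ denotes a standard normal variable independent of everything else, and $\varphi_t$ is the $N(0,t)$ density. The $\eps_i$ are independent symmetric signs, and $W_k=\eps_1+\dots+\eps_k$.

\begin{definition}
Let $\xi=(\xi_i)_{i\in I}$ be independent random elements. A random set $T\subset I$ is \textbf{ignorable} for $\xi$ if for every $A\subset I$ there is a measurable function $\phi_A$ such that
\[
\pro(T=A\mid\xi)=\phi_A(\xi_A)\quad\text{a.s.}
\]
\end{definition}

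\begin{definition}
Let $T$ be ignorable for the independent real variables $X=(X_i)_{i\in I}$, and let $X'$ be a copy of $X$ independent of $(X,T)$. The \textbf{observed sum} and the \textbf{decoupled sum} are
\[
S=\sum_{i\in T}X_i,\qquad S'=\sum_{i\in T}X_i'.
\]
We write $C_p$ for the least constant such that $\|S\|_p\le C_p\|S'\|_p$ for all such $I$, $X$ and $T$ with $X_i\in L^p$.
\end{definition}

This framework contains tangent decoupling. Let $d_1,\dots,d_n$ be adapted to finite $\sigma$-algebras $\F_k$, with $\F_0$ trivial. Take as indices the pairs $(k,F)$, where $F$ is an atom of $\F_{k-1}$. Independently for each index, draw an atom $\xi_{k,F}$ of $\F_k$ according to $\pro(\cdot\mid F)$, and let $X_{k,F}$ be the value of $d_k$ on it. Let $T$ be the path obtained by following these draws from $(1,\Omega)$. Then $T$ is ignorable, and $S$ and $S'$ have the laws of $\sum d_k$ and $\sum e_k$.

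Here is a sample of a different kind. Among $n\ge3$ signs there are $(n^2-W_n^2)/4$ pairs of opposite signs. We may therefore put
\[
\pro(T=\{i,j\}\mid\eps)=\frac{4}{n^2}\one_{\{\eps_i\ne\eps_j\}},\qquad
\pro(T=\{1,\dots,n\}\mid\eps)=\frac{W_n^2}{n^2}.
\]
Then $|T|\ge2$, while $\E|S|^p=n^{-2}\E|W_n|^{p+2}\to0$ for every $p<2$. By Burkholder's inequality, no sequential sample behaves in this way.

We use two changes of representation.
\begin{itemize}
\item If $T$ is ignorable for $\xi$, then it is ignorable for $(f_i(\xi_i))_{i\in I}$. Indeed, by independence, the conditional expectation of $\phi_A(\xi_A)$ given this family depends only on its coordinates in $A$.
\item If $T$ is ignorable for $X$ and $X_i$ has the law of $f_i(\xi_i)$, we may take $X_i=f_i(\xi_i)$ and, given $\xi$, draw $T$ with probabilities $\phi_A(X_A)$. This preserves the law of $(X,T)$ and makes $T$ ignorable for $\xi$.
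\end{itemize}
Our basic tool is the following form of Wald's likelihood ratio identity.

\begin{lemma}\label{lem:wald}
Let $T$ be ignorable for $\xi$. If the $f_i(\xi_i)$ are integrable with mean one, then
\begin{equation}\label{wald}
\E\prod_{i\in T}f_i(\xi_i)=1 .
\end{equation}
For integrable $Z_i=g_i(\xi_i)$, we have $\E\sum_{i\in T}Z_i=\E\sum_{i\in T}\E Z_i$. If the $Z_i$ are centered and square-integrable, then $\E(\sum_{i\in T}Z_i)^2=\E\sum_{i\in T}\E Z_i^2$.
\end{lemma}

\begin{proof}
By independence, the left side of \eqref{wald} equals
\[
\sum_A\E\Big[\phi_A(\xi_A)\prod_{i\in A}f_i(\xi_i)\Big]
=\sum_A\E\Big[\phi_A(\xi_A)\prod_{i\in I}f_i(\xi_i)\Big]
=\E\prod_{i\in I}f_i(\xi_i)=1 .
\]
For the other claims, take $f_i=1+z(g_i-\E Z_i)$ and compare the coefficients of $z$ and $z^2$.
\end{proof}

\section{Sharp moment bounds via Wald's identity}\label{sec:wald}

\begin{definition}
A pair of real random variables $(X,\tau)$ is a \textbf{Wald pair} if $\tau$ is nonnegative and bounded, and $\E e^{\lambda X-\lambda^2\tau/2}=1$ for every $\lambda\in\R$.
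\end{definition}

Brownian motion at a bounded stopping time gives a Wald pair. By \eqref{wald}, so does $(\sum_{i\in T}a_iG_i,\sum_{i\in T}a_i^2)$ when $T$ is ignorable for independent standard normal variables $G_i$.

For $p>0$, let $m\ge0$ be the integer with $2m<p\le2m+2$. Consider the confluent hypergeometric function
\begin{equation}\label{series}
M_p(y)={}_1F_1\Big(-\frac p2;\frac12;\frac{y^2}2\Big)
=1+\sum_{j\ge1}\frac{(-p)(2-p)\cdots(2j-2-p)}{(2j)!}\,y^{2j}.
\end{equation}
It solves $M''-yM'+pM=0$ and has exactly $m+1$ positive zeros \cite[\S13.9(i)]{DLMF}, all of them simple. Let $z_p$ be the largest. Put $U_p=(-1)^{m+1}M_p$. The coefficients of $U_p$ of degree at least $2m+2$ are nonnegative, and $U_p>0$ on $(z_p,\infty)$.

\begin{theorem}[Moment bounds for Wald pairs]\label{thm:pair}
Let $p>0$.
\begin{enumerate}
\item[(i)] Every Wald pair satisfies $\E|X|^p\le z_p^p\,\E\tau^{p/2}$.
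\item[(ii)] If $p\in\PP$, there is a finite $\beta_p$ such that every Wald pair satisfies $\E\tau^{p/2}\le\beta_p\E|X|^p$.
\item[(iii)] The constant in (i) is sharp. If $p\notin\PP$, no finite $\beta_p$ has the property in (ii).
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
Since $\E[e^{\lambda X};\tau=0]\le1$ for all $\lambda$, we have $X=0$ a.s.\ on $\{\tau=0\}$. We first prove that
\begin{equation}\label{key}
\E\big[\tau^{p/2}M_p(X/\sqrt\tau);\,\tau>0\big]=0 .
\end{equation}
Write $e^{\lambda x-\lambda^2t/2}=\sum_kH_k(x,t)\lambda^k/k!$. As $\tau$ is bounded, $X$ has all exponential moments, and so $\E H_k(X,\tau)=0$ for $k\ge1$. For even $p$ this gives \eqref{key}, because $t^{p/2}M_p(x/\sqrt t)$ is a multiple of the Hermite polynomial $H_p(x,t)$.

Now let $2m<p<2m+2$. Put $k_y(s)=\cosh(sy)e^{-s^2/2}$, and let $P_y$ be its Taylor polynomial of degree $2m$ at zero. Then
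\begin{equation}\label{mellin}
\int_0^\infty\big(k_y(s)-P_y(s)\big)\frac{ds}{s^{p+1}}
=2^{-p/2-1}\Gamma(-p/2)M_p(y)=2^{-p/2-1}|\Gamma(-p/2)|\,U_p(y).
\end{equation}
To see this, note that for $\operatorname{Re}p<0$, termwise integration of the series for $\cosh$ shows that $\int_0^\infty k_y(s)s^{-p-1}ds$ equals the middle expression. Splitting the integral at $1$ and integrating $P_y$ explicitly on $[0,1]$ continues it meromorphically to $\operatorname{Re}p<2m+2$. For $2m<p<2m+2$, the continuation is the left side of \eqref{mellin}.

For each $\lambda>0$, the variable
\[
\cosh(\lambda X)e^{-\lambda^2\tau/2}-\sum_{j\le m}\frac{\lambda^{2j}}{(2j)!}H_{2j}(X,\tau)
\]
has mean zero. With $R=|X|+\sqrt\tau$, its negative part is at most a constant times $\min\{(\lambda R)^{2m},(\lambda R)^{2m+2}\}$. This bound is integrable against $\lambda^{-p-1}d\lambda\,d\pro$. Fubini's theorem and \eqref{mellin} therefore give \eqref{key}.

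If $p\in\PP$, all coefficients in \eqref{series} of degree greater than $p$ are nonnegative. Hence $M_p(y)\ge\frac12(1-\beta_p|y|^p)$ for some $\beta_p$, and (ii) follows from \eqref{key}.

For (i), write $U=U_p$, $z=z_p$, $V(y)=y^p-z^p$ and $\gamma=U'(z)/V'(z)>0$. By \eqref{key}, it suffices to show that $U\ge\gamma V$ on $[0,\infty)$. Let $z'$ be the positive zero preceding $z$, with $z'=0$ if $m=0$. Then $U<0$ on $(z',z)$. The function $w=e^{-y^2/2}(VU'-V'U)$ satisfies
\[
w'=p\,e^{-y^2/2}\,U\ell,\qquad \ell(y)=z^p-(p-1)y^{p-2},
\]
and $\ell$ is monotone. We have $w(z'+)\ge0$ and $w(z)=0$. Also $\liminf_{y\to\infty}w(y)\ge0$, because either $U$ is a polynomial or $yU'/U\to\infty$.

We claim that $w\ge0$ on $(z',\infty)$. If $w$ were negative somewhere in $(z,\infty)$, then $\ell$ would change sign there from negative to positive. This would give $w'>0$ on $(z',z)$, and so $w(z'+)<0$. If $w$ were negative somewhere in $(z',z)$, then $\ell$ would change sign there from positive to negative. This would give $w'<0$ on $(z,\infty)$, and so $\liminf w<0$. Both cases are impossible.

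Thus $U/V$ is nondecreasing on $(z',\infty)$, with value $\gamma$ at $z$. Since $V$ changes sign at $z$, we get $U\ge\gamma V$ on $[z',\infty)$. If $m\ge1$, let $y_1\in(z',z)$ be a critical point of $U$. The function $U'^2+pU^2$ has derivative $2yU'^2\ge0$. For $0\le y\le z'$ it follows that $U(y)\ge U(y_1)\ge\gamma V(y_1)\ge\gamma V(y)$.
\end{proof}

To prove (iii), we spread mass along the curve $|x|=y\sqrt t$ over many scales, and then add a little more mass to obtain a Wald pair. Consider finite positive measures $\nu$ on $\R\times(0,\infty)$ under which the second coordinate is bounded. Put $\hat\nu(\lambda)=\int e^{\lambda x-\lambda^2t/2}\,d\nu(x,t)$. For $f:\R\to\R$, define
\[
\cost(f)=\inf\Big\{\int(|x|^p+t^{p/2})\,d\nu:\ \hat\nu-f\text{ is constant on }\R\Big\}.
\]
The cost is subadditive and positively homogeneous, and $\cost(f(a\,\cdot))=a^p\cost(f)$ for $a>0$.

\begin{lemma}\label{lem:cost}
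Let $f$ be entire and real on $\R$, and suppose that $|f(u+iv)|\le Be^{bv^2}$ for some $B,b>0$. Then $\cost(f)<\infty$. Suppose in addition that, for some even integer $q>p$ and some $c>0$, we have $f(u)\ge c\min(1,u^q)$ on $\R$ and $f(u)=O(u^q)$ at zero. Then $\cost(f)=0$.
\end{lemma}

\begin{proof}
For $t>8b$, the function $f_t(u)=\E f(u+iG/\sqrt t)$ is real and bounded on $\R$. Let $G'$ be an independent copy of $G$. The mean value property gives
\[
\int e^{\lambda x-\lambda^2t/2}f_t(x/t)\varphi_t(x)\,dx=\E f\big(\lambda+(G'+iG)/\sqrt t\big)=f(\lambda).
\]
So if $a$ is a constant with $f_t+a\ge0$, the measure $\nu=(f_t(x/t)+a)\varphi_t(x)\,dx\otimes\delta_t$ satisfies $\hat\nu=f+a$. This proves the first claim.

Under the additional assumptions, Cauchy's estimate gives
\[
|f''(\zeta)|\le B_1\min(1,|\zeta|^{q-2})e^{2b(\operatorname{Im}\zeta)^2}.
\]
Here and below the $B_j$ do not depend on $t$. Put $\bar u=\min(1,|u|)$. Taylor's formula and Young's inequality yield
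\[
|f_t(u)-f(u)|\le B_2\big(\bar u^{q-2}t^{-1}+t^{-q/2}\big)\le c\bar u^q+B_3t^{-q/2}.
\]
With $a=B_3t^{-q/2}$ we obtain $0\le f_t(u)+a\le B_4(u^q+t^{-q/2})$. Consequently
\[
\cost(f)\le B_4\,t^{(p-q)/2}\,\E\big[(|G|^p+1)(G^q+1)\big],
\]
which tends to zero as $t\to\infty$.
\end{proof}

\begin{proposition}\label{prop:extremal}
Suppose that $p>0$ is not an even integer, and that $y\ge0$ satisfies $U_p(y)<0$. Then there are Wald pairs $(X_n,\tau_n)$ with $\E|X_n|^p/\E\tau_n^{p/2}\to y^p$.
\end{proposition}

\begin{proof}
In this proof constants may depend on $p$ and $y$, but not on $n$. Put $q=2m+2$ and $\theta(\lambda)=(1-e^{-\lambda^2})^{m+1}$, so that $\theta(\lambda)$ is comparable to $\min(1,\lambda^q)$. Let $\nu_n$ be the average of the images of the measure $s^{-p-1}ds$ on $[1,n]$ under the two maps $s\mapsto(\pm ys,s^2)$. Then
\begin{equation}\label{main-mass}
\int t^{p/2}\,d\nu_n=\log n,\qquad \int|x|^p\,d\nu_n=y^p\log n .
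\end{equation}
We show that $\cost(-\hat\nu_n)$ is bounded. We have $\hat\nu_n(\lambda)=\int_1^nk_y(\lambda s)s^{-p-1}ds=Q_n(\lambda)-J_n(\lambda)$, where
\[
Q_n(\lambda)=\int_1^nP_y(\lambda s)\frac{ds}{s^{p+1}},\qquad
J_n(\lambda)=-|\lambda|^p\int_{|\lambda|}^{n|\lambda|}\big(k_y(s)-P_y(s)\big)\frac{ds}{s^{p+1}}.
\]
The integral \eqref{mellin} converges absolutely and is negative. Hence there is $\eta\in(0,1)$ such that $J_n(\lambda)\ge0$ whenever $|\lambda|\le\eta$ and $n|\lambda|\ge1/\eta$. Moreover, $|k_y(s)-P_y(s)|\le Bs^q$ gives $|J_n(\lambda)|\le B_1n^{-p}(n\lambda)^q$. Together these imply
\[
J_n(\lambda)\ge-B_2n^{-p}\theta(n\lambda),\qquad|\lambda|\le\eta .
\]

Since $p>2m$, the even polynomials $Q_n$ have bounded coefficients. Let $h_n$ be the linear combination of the functions $\lambda^{2j}e^{-\lambda^2}$, $0\le j\le m$, whose Taylor polynomial of degree $2m$ is $Q_n$. Its coefficients are bounded too, so $|h_n-Q_n|\le B_3\theta$ on $[-\eta,\eta]$. On all of $\R$, the functions $h_n$ and $\hat\nu_n$ are bounded uniformly in $n$. Thus, for a sufficiently large constant $a$,
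\[
f_n(\lambda):=h_n(\lambda)-\hat\nu_n(\lambda)+a\theta(\lambda)+an^{-p}\theta(n\lambda)\ge\theta(\lambda),\qquad\lambda\in\R .
\]
Each $f_n$ vanishes to order $q$ at zero and satisfies the growth condition of Lemma \ref{lem:cost}. So $\cost(f_n)=0$. By subadditivity and scaling,
\[
\cost(-\hat\nu_n)\le\cost(-h_n)+2a\cost(-\theta).
\]
The right side is bounded, by the first part of Lemma \ref{lem:cost} applied to $-\theta$ and to $\pm\lambda^{2j}e^{-\lambda^2}$.

We may therefore choose measures $\mu_n$ such that $\hat\mu_n+\hat\nu_n$ is constant and $\int(|x|^p+t^{p/2})\,d\mu_n$ is bounded. After normalization, $\mu_n+\nu_n$ is the law of a Wald pair. The claim follows from \eqref{main-mass}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}(iii)]
If $p$ is not even, let $y\uparrow z_p$ in Proposition \ref{prop:extremal}. If $p$ is even, then $z_p$ is the largest zero of the Hermite polynomial $H_p(\cdot,1)$. In that case Davis \cite{Davis} showed that $z_p^p$ is already the best constant for Brownian motion at bounded stopping times. Finally, if $p\notin\PP$, then $p$ is not an even integer and $m$ is even. So $U_p(0)=-1$, and Proposition \ref{prop:extremal} applies with $y=0$.
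\end{proof}

\begin{remark}[Size of the sharp constant]\label{rmk:zp}
For $1\le p\le2$ we have $M_p(y)\le1-py^2/2$, so $z_p\le\sqrt2$. For even $p$, the classical bound on the zeros of Hermite polynomials gives $z_p\le2\sqrt p$.

Now let $p=2m+\delta$ with $0<\delta\le1$. By \eqref{series}, $M_p''=-pM_{p-2}$. Since $M_p$ has $2m+2$ real zeros and $M_\delta$ has two, Rolle's theorem gives $z_p\ge z_\delta$. Termwise comparison gives $M_\delta(y)\ge1-\delta(e^{y^2/2}-1)$. Hence
\begin{equation}\label{zlow}
z_{2m+\delta}\ge\sqrt{2\log(1+1/\delta)} .
\end{equation}
Similarly, $M_{2+\delta}(y)\ge1-\frac32y^2+2\delta(e^{y^2/8}-1-y^2/8)$, so that $z_{2+\delta}\le C\sqrt{\log(e/\delta)}$ with an absolute constant $C$. For $p\le2$ and for even $p$, the number $z_p$ is Davis's Brownian constant. Davis's constant, however, is continuous in $p$.
\end{remark}

It remains to show that these examples arise from actual samples.

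\begin{proposition}\label{prop:realize}
For every Wald pair $(X,\tau)$ and every $p>0$, the vector
\[
\big(\E|X|^p,\ \E\tau^{p/2},\ \E|G|^p\,\E\tau^{p/2}\big)
\]
is a limit of positive multiples of vectors $(\E|S|^p,\E|T|^{p/2},\E|S'|^p)$ that come from ignorable samples of independent symmetric signs.
\end{proposition}

\begin{proof}
By adding $(\sqrt\eta\,G,\eta)$ with small $\eta$ and rescaling, we may assume that $0<\tau\le1/2$. The variable $X+\sqrt{1-\tau}\,G$ has Laplace transform $e^{\lambda^2/2}$, so it is standard normal. With $\rho_{x,t}(u)=\varphi_{1-t}(u-x)/\varphi_1(u)$, this says that $\E\rho_{X,\tau}(u)=1$ for every $u$.

The map $(x,t)\mapsto\rho_{x,t}$ is continuous from $\R\times(0,1/2]$ into $C_0(\R)$. Restrict the law of $(X,\tau)$ to a large compact set, discretize it, and multiply it by a number slightly smaller than one. We obtain a finitely supported subprobability measure $\sum_j\pi_j\delta_{(x_j,t_j)}$, as close as we wish to that law in the weak topology, such that
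\begin{equation}\label{slack}
\sup_u\sum_j\pi_j\rho_{x_j,t_j}(u)<1 .
\end{equation}

Take $n$ signs. Choose integers $k_j$ and $s_j$ of equal parity with $k_j/n\to t_j$ and $s_j/\sqrt n\to x_j$. For $|A|=k_j$, set
\[
\phi_{A,j}=\frac{\pi_j\,\one_{\{\sum_{i\in A}\eps_i=s_j\}}}{\binom n{k_j}\pro(W_{k_j}=s_j)},
\]
and set $\phi_{A,j}=0$ for all other $A$. By exchangeability and Bayes' formula,
\[
\sum_A\phi_{A,j}=\pi_j\,r_j(W_n),\qquad r_j(s)=\frac{\pro(W_{n-k_j}=s-s_j)}{\pro(W_n=s)} .
\]
By the local limit theorem, $r_j(s)-\rho_{x_j,t_j}(s/\sqrt n)\to0$ uniformly for bounded $s/\sqrt n$. As a function of $a=(n+s)/2$, the ratio $r_j$ is a constant times a falling factorial of $a$ times a falling factorial of $n-a$. It is therefore log-concave, and in particular unimodal. Since $\rho_{x_j,t_j}$ is positive and vanishes at infinity, the convergence is uniform over all possible values $s$ of $W_n$.

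By \eqref{slack}, we have $\sum_{j,A}\phi_{A,j}\le1$ for large $n$. Given the signs, select the set $A$ with probability $\sum_j\phi_{A,j}$, and select $\{1,\dots,n\}$ with the remaining probability. This sample is ignorable. The law of $(S,|T|)$ is $\sum_j\pi_j\delta_{(s_j,k_j)}$ plus a measure of mass $1-\sum_j\pi_j$. Along a diagonal sequence, $(S/\sqrt n,|T|/n)$ thus converges in law to $(X,\tau)$. By the central limit theorem, $S'/\sqrt n$ converges in law to $\sqrt\tau\,G$. The moments converge as well, because $|T|\le n$ and \eqref{wald} bounds both $\E\cosh(S/\sqrt n)$ and $\E\cosh(S'/\sqrt n)$ by $\cosh^n(1/\sqrt n)\le e^{1/2}$.
\end{proof}

\section{Upper bound via mixtures of likelihood ratios}\label{sec:upper}

In this section $C$ denotes an absolute constant, which may change from line to line.

\begin{theorem}[Decoupling inequality for ignorable samples]\label{thm:upper}
For every $1\le p<\infty$, the best constant in $\|S\|_p\le C_p\|S'\|_p$ is finite. More precisely:
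\begin{enumerate}
\item[(i)] If $p>2$ is not an even integer, then $C_p\le C\big(1+p^{-1}\log(1/\Delta_p)\big)$.
\item[(ii)] If $1\le p\le2$, then $C_p\le C$. If $p$ is an even integer, then $C_p\le Cp$.
\item[(iii)] If $p=2m+\delta$ with $m\ge1$ and $0<\delta\le1$, then $C_p\ge\sqrt{2p^{-1}\log(1+1/\delta)}$. For $m=1$ we also have $C_p\le C\sqrt{\log(e/\delta)}$.
\end{enumerate}
\end{theorem}

We begin with a reduction. Let $D_p$ be the best constant for symmetric summands. Then
\begin{equation}\label{sym}
C_p\le1+2D_p .
\end{equation}
Indeed, $\bar S:=\sum_{i\in T}\E X_i$ equals $\E[S'\mid X,T]$. Jensen's inequality gives $\|\bar S\|_p\le\|S'\|_p$ and $\|S-\bar S\|_p\le\|S-S'\|_p$. The sample $T$ is ignorable for the pairs $(X_i,X_i')$, and hence for the symmetric variables $X_i-X_i'$. Their observed sum is $S-S'$, and their decoupled sum has norm at most $2\|S'\|_p$.

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
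By \eqref{sym}, we may assume that the $X_i$ are symmetric. Let $2m<p<2m+2$, and put $q=2m$, so that $q\ge2$ and $p/2\le q\le p$. We combine two likelihood ratios. The first detects a bias in the signs of the observed variables, and the second detects unusually large magnitudes.

\emph{Step 1: notation and elementary bounds.}
Let $\psi(x)=\min(|x|,|x|^2)$ and $g(x)=\frac12\{(1+x)^q+(1-x)^q\}$. There is an absolute constant $\alpha\ge1$ such that
\begin{align}
\big|e^{-\zeta}(1+\tfrac12\sin2\zeta)\big|&\le e^{\alpha\psi(\zeta)}\quad(\zeta\in\mathbb C),
&e^{-x}(1+\tfrac12\sin2x)&\ge e^{-\alpha\psi(x)}\quad(x\in\R),\label{sine}\\
\log g(x)&\le\psi(qx)\quad(x\in\R),
&\log g(x)&\ge\psi(qx)/\alpha\quad(|x|\le1).\label{gbound}
\end{align}
For \eqref{sine}, note that the function is $1+O(|\zeta|^2)$ near zero, has exponential growth, and is at least $e^{-|x|}/2$ on the real line. For \eqref{gbound}, use $1+q^2x^2/4\le g(x)\le\cosh(qx)$, together with $g(x)\ge2^{q|x|-1}$ for $|x|\le1$.

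Put
\[
N=9\,\E\big[|S'|^p\mid T\big]^{1/p}+\max_{i\in T}|X_i|,
\]
where an empty maximum is zero. By Lemma \ref{lem:wald} and symmetry,
\[
\E\max_{i\in T}|X_i|^p\le\E\sum_{i\in T}|X_i'|^p\le\E\Big(\sum_{i\in T}X_i'^2\Big)^{p/2}\le\E|S'|^p .
\]
Hence $\|N\|_p\le10\|S'\|_p$. Lata{\l}a \cite[Theorem 2]{Latala} proved that independent symmetric variables $Y_i$ satisfy, for $q\ge2$,
\[
\inf\Big\{t>0:\ \prod_i\E|1+Y_i/t|^q\le e^q\Big\}\le\frac{2e^2}{e-1}\Big\|\sum_iY_i\Big\|_q .
\]
Applying this to $(X_i')_{i\in T}$ conditionally on $T$, we get
\begin{equation}\label{lat}
\prod_{i\in T}\E g(\lambda X_i)\le e^q,\qquad0\le\lambda\le1/N .
\end{equation}

Let $\Psi(\lambda)=\sum_{i\in T}\psi(q\lambda X_i)$. Define $K$ by $\Psi(1/K)=q$, with $K=0$ if all the observed variables vanish. Since $\psi(ux)\ge u\psi(x)$ for $u\ge1$, we have
\begin{equation}\label{K}
\Psi(\lambda)\le q\quad(0\le\lambda\le1/K),\qquad \Psi(\lambda)\ge q(\lambda K-1)\quad(\lambda\ge0).
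\end{equation}
Also $K\le\sum_{i\in T}|X_i|$. So $R:=|S|+K+N$ belongs to $L^p$, and $R=0$ exactly when $N=0$.

\emph{Step 2: the likelihood ratios.}
For $\lambda>0$ and $z\in\mathbb C$, define
\[
F(z)=\prod_{i\in T}\Big(1+\frac12\sin(2qzX_i)\Big),\qquad
\Pi_\lambda(z)=\prod_{i\in T}\Big(1+\frac{g(zX_i)-\E g(zX_i)}{2\E g(\lambda X_i)}\Big),
\]
and
\[
L_\lambda(z)=F(z)+F(-z)+\Pi_\lambda(z)=\sum_{k\ge0}b_k(\lambda)z^{2k}.
\]
By \eqref{wald}, $\E L_\lambda(z)=3$ for real $z$. We may differentiate this identity $q$ times at zero. Indeed, $\Pi_\lambda$ is a polynomial with integrable coefficients, and on $\R$ the $j$-th derivative of $F$ is bounded by a deterministic multiple of $(\sum_{i\in I}|X_i|)^j$. It follows that
\begin{equation}\label{rzero}
\E\,r(\lambda)=0,\qquad\text{where}\quad r(\lambda):=L_\lambda(\lambda)-\sum_{k\le m}b_k(\lambda)\lambda^{2k}.
\end{equation}

Let $|z|\le1/R$. By \eqref{sine} and \eqref{K}, $|F(\pm z)|\le\exp\{q|z||S|+\alpha\Psi(|z|)\}\le e^{(1+\alpha)q}$. The polynomial $g$ is even, has nonnegative coefficients, and satisfies $g(0)=1$. So the $i$-th factor of $\Pi_\lambda(z)$ has modulus at most $g(|z|X_i)\,\E g(|z|X_i)$. By \eqref{gbound}, \eqref{lat} and \eqref{K}, we get $|\Pi_\lambda(z)|\le e^{2q}$. Cauchy's estimate now gives an absolute constant $B$ with
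\begin{equation}\label{coef}
|b_k(\lambda)|\le B^pR^{2k},\qquad k\ge0,\ \lambda>0 .
\end{equation}

We also need a lower bound. All three terms of $L_\lambda(\lambda)$ are positive. For $0<\lambda\le1/N$, the bounds \eqref{sine}--\eqref{lat} and the inequality $(1+x)/2\ge\sqrt x$ give
\[
F(\lambda)+F(-\lambda)\ge e^{q\lambda|S|-\alpha\Psi(\lambda)},\qquad
\Pi_\lambda(\lambda)\ge\prod_{i\in T}\Big(\frac{g(\lambda X_i)}{\E g(\lambda X_i)}\Big)^{1/2}\ge e^{\Psi(\lambda)/(2\alpha)-q/2}.
\]
Choose an absolute $\gamma\in(0,1/2]$ with $(1-\gamma)/(2\alpha)-\gamma\alpha\ge\gamma$. Take the geometric mean of these two bounds with weights $\gamma$ and $1-\gamma$. Using \eqref{K} and $\lambda N\le1$, we obtain
\begin{equation}\label{Llow}
L_\lambda(\lambda)\ge\exp\{\gamma q\lambda|S|+\gamma\Psi(\lambda)-q/2\}\ge\exp\{\gamma q\lambda R-2q\},\qquad0<\lambda\le1/N .
\end{equation}

\emph{Step 3: integration over the parameter.}
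Let $\rho=1/(2R)$. Apply \eqref{coef} to the terms with $k>m$ when $\lambda\le\rho$, and to those with $k\le m$ when $\lambda>\rho$. This gives
\[
\int_0^\infty\big|r(\lambda)-L_\lambda(\lambda)\one_{\{\lambda>\rho\}}\big|\frac{d\lambda}{\lambda^{p+1}}
\le(2BR)^p\sum_{k\ge0}\frac{4^{-k}}{|2k-p|}\le\frac2{\Delta_p}(2BR)^p .
\]
When $R=0$, we have $L_\lambda\equiv3$ and $\rho=\infty$, and both sides vanish. By \eqref{rzero} and Tonelli's theorem,
\[
\E\int_\rho^\infty L_\lambda(\lambda)\frac{d\lambda}{\lambda^{p+1}}\le\frac2{\Delta_p}(2B)^p\,\E R^p .
\]
On $\{N>0\}$, restrict the integral to $[1/(2N),1/N]$ and use \eqref{Llow}. For another absolute constant $B_1$, we get
\[
\E\big[N^pe^{\gamma pR/(4N)};\,N>0\big]\le\Delta_p^{-1}B_1^p\,\E R^p .
\]
Choose $y_0=C(1+p^{-1}\log(1/\Delta_p))$ so that $e^{\gamma py/4}\ge2\Delta_p^{-1}B_1^py^p$ for all $y\ge y_0$. Then $\E[R^p;R>y_0N]\le\frac12\E R^p$, and therefore $\E R^p\le2y_0^p\,\E N^p$. Since $|S|\le R$ and $\|N\|_p\le10\|S'\|_p$, part (i) follows.
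\end{proof}

For the remaining parts we pass through the square function.

\begin{lemma}\label{lem:square}
Let $T$ be ignorable for $X$.
\begin{enumerate}
\item[(a)] If the $X_i$ are symmetric and $p\ge1$, then $\|S\|_p\le\sqrt{\pi/2}\;z_p\big\|(\sum_{i\in T}X_i^2)^{1/2}\big\|_p$.
\item[(b)] If the $X_i$ are nonnegative and $0<r\le1$, then $\E S^r\le2\,\E S'^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Represent $X_i$ as $a_i\sgn G_i$. Here $a_i$ has the law of $|X_i|$, each $G_i$ is standard normal, and all these variables are independent. Draw $T$ with probabilities $\phi_A(X_A)$. Conditionally on $(a_i)$, the pair $(\sum_{i\in T}a_iG_i,\sum_{i\in T}a_i^2)$ is a Wald pair. The conditional expectation of $\sum_{i\in T}a_iG_i$ given $T$, $(a_i)$ and the signs is $\sqrt{2/\pi}\,S$. Apply Jensen's inequality and Theorem \ref{thm:pair}(i).

(b) Fix $s>0$. Put $Y_i=1-e^{-sX_i}$ and $V=\prod_{i\in T}(1+\E Y_i)^{-1}\in(0,1]$. Then
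\[
1-e^{-sS}\le\min\Big(1,\sum_{i\in T}Y_i\Big)\le V\Big(\prod_{i\in T}(1+Y_i)-1\Big)+1-V .
\]
By \eqref{wald}, the right side has mean $2\E(1-V)$. Also $V\ge\prod_{i\in T}(1-\E Y_i)=\E[e^{-sS'}\mid T]$. Thus $\E(1-e^{-sS})\le2\E(1-e^{-sS'})$. For $r<1$, integrate against $s^{-r-1}ds$. For $r=1$, divide by $s$ and let $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii) and (iii)]
For symmetric $X_i$, put $Q=\sum_{i\in T}X_i^2$ and $Q'=\sum_{i\in T}X_i'^2$. Let $1\le p\le2$. Lemma \ref{lem:square}, the bound $z_p\le\sqrt2$ and Khintchine's inequality give
\[
\|S\|_p\le C\|Q^{1/2}\|_p\le C\|Q'^{1/2}\|_p\le C\|S'\|_p .
\]
By \eqref{sym}, $C_p\le C$ in this range.

For $p\ge2$, we have instead $\|Q\|_{p/2}\le C_{p/2}\|Q'\|_{p/2}\le C_{p/2}\|S'\|_p^2$. Lemma \ref{lem:square}(a) and \eqref{sym} then give
\begin{equation}\label{rec}
C_p\le1+z_p\sqrt{2\pi C_{p/2}} .
\end{equation}
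We already know that $C_p\le C$ at odd integers. Since $z_p\le2\sqrt p$ at even integers, induction using \eqref{rec} gives $C_p\le Cp$ for all integers $p$. This proves (ii). For $2<p\le3$, the upper bound in (iii) follows from \eqref{rec} and Remark \ref{rmk:zp}.

Finally, Theorem \ref{thm:pair}(iii) and Proposition \ref{prop:realize} show that $C_p\ge z_p/\|G\|_p\ge z_p/\sqrt p$. Now apply \eqref{zlow}.
\end{proof}

\section{Lower bound via Skorokhod embedding}\label{sec:lower}

\begin{theorem}[Reverse decoupling inequality]\label{thm:lower}
Let $1\le p<\infty$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a finite $c_p$ such that $\|S'\|_p\le c_p\|S\|_p$ for all ignorable samples of independent centered variables in $L^p$.
\item[(ii)] There is such a constant for all ignorable samples of independent symmetric signs.
\item[(iii)] $p\in\PP=[2,4]\cup[6,8]\cup[10,12]\cup\cdots$.
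\end{enumerate}
\end{theorem}

We first show that nonnegative summands cause no difficulty.

\begin{lemma}\label{lem:positive}
Let $r\ge1$ and $\kappa=\sqrt{\pi/2}\,z_r$. If the $X_i\in L^r$ are nonnegative and $T$ is ignorable for $X$, then $\|S'\|_r\le(1+\kappa)^2\|S\|_r$.
\end{lemma}

\begin{proof}
We have $\sum_{i\in T}(X_i-X_i')^2\le S^2+S'\max_{i\in T}X_i'$. By Lemma \ref{lem:wald},
\[
\E\max_{i\in T}X_i'^r\le\E\sum_{i\in T}X_i'^r=\E\sum_{i\in T}X_i^r\le\E S^r .
\]
Apply Lemma \ref{lem:square}(a) to the variables $X_i-X_i'$, and then the Cauchy--Schwarz inequality. This gives
\[
\|S'\|_r\le(1+\kappa)\|S\|_r+\kappa\|S'\|_r^{1/2}\|S\|_r^{1/2}.
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Clearly (i) implies (ii). If (ii) holds, Proposition \ref{prop:realize} gives $\E|G|^p\,\E\tau^{p/2}\le c_p^p\,\E|X|^p$ for all Wald pairs. So $p\in\PP$ by Theorem \ref{thm:pair}(iii).

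Assume now that $p\in\PP$. By Skorokhod's embedding theorem (see \cite{Kallenberg}), we may write $X_i=B_i(\tau_i)$. Here $B_i$ is a Brownian motion, and $\tau_i$ is the first time it hits an endpoint of an independent random bounded interval containing zero. Let $\xi_i$ consist of $B_i$ and this interval. We take the $\xi_i$ independent and $T$ ignorable for $\xi$. By \eqref{wald},
\[
\Big(\sum_{i\in T}B_i(\tau_i\wedge n),\ \sum_{i\in T}\tau_i\wedge n\Big)
\]
is a Wald pair for every $n$. The variable $B_i(\tau_i\wedge n)$ is the conditional expectation of $X_i$ given the interval and the path up to time $n$. It therefore converges to $X_i$ in $L^p$. With $\tau=\sum_{i\in T}\tau_i$, Theorem \ref{thm:pair}(ii) and monotone convergence give
\[
\E\tau^{p/2}\le\beta_p\E|S|^p .
\]
The same argument for the sample $\{i\}$ shows that $\tau_i\in L^{p/2}$.

Construct $X'$ from a copy $\xi'$ of $\xi$ that is independent of $(\xi,T)$, and put $\tau'=\sum_{i\in T}\tau_i'$. The sample $T$ is also ignorable for $\xi'$. So Theorem \ref{thm:pair}(i) gives $\E|S'|^p\le z_p^p\,\E\tau'^{p/2}$ by the same limiting argument. Finally, Lemma \ref{lem:positive} with $r=p/2\ge1$ gives $\E\tau'^{p/2}\le(1+\kappa)^p\,\E\tau^{p/2}$. These three bounds prove (i).
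\end{proof}

\begin{remark}[Burkholder's inequality]
Let $p\ge1$ and $Q=\sum_{i\in T}X_i^2$. The norms $\|S\|_p$ and $\|Q^{1/2}\|_p$ are comparable for all ignorable samples of centered variables if and only if $p\in\PP$. Indeed, for $p\in\PP$, Theorems \ref{thm:upper} and \ref{thm:lower} compare $S$ with $S'$. The Marcinkiewicz--Zygmund inequality compares $S'$ with $Q'^{1/2}$, and Theorem \ref{thm:upper} and Lemma \ref{lem:positive} compare $Q'$ with $Q$. For $p\notin\PP$, the samples of signs constructed in Section \ref{sec:wald} have $Q=|T|$ and $\E|S|^p/\E|T|^{p/2}\to0$.
\end{remark}

\section{Bounding the moments of sums with data missing at random}\label{sec:app}

We first record that the sharp second moment inequalities of \cite{source} hold unchanged for ignorable samples. The decomposition in the proof is theirs, with Lemma \ref{lem:wald} replacing the orthogonality of martingale differences.

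\begin{theorem}\label{thm:second}
For every ignorable sample of independent square-integrable variables,
\[
\var S\le2\var S',\qquad \E S^2\le2\E S'^2-(\E S')^2 .
\]
Moreover, $C_2=\sqrt2$.
\end{theorem}

\begin{proof}
Let $\bar S=\sum_{i\in T}\E X_i$. Lemma \ref{lem:wald} gives $\E S=\E\bar S=\E S'$ and
\[
\E(S-\bar S)^2=\E\sum_{i\in T}\var X_i=\E\var(S'\mid T).
\]
Hence $\var S\le2\E(S-\bar S)^2+2\var\bar S=2\var S'$. Adding $(\E S)^2$ gives the second bound. Equality holds for the sequential sample associated with $d_1=d_2=\eps_1$.
\end{proof}

Suppose now that $X_1,\dots,X_n$ are i.i.d.\ with mean $\mu$ and variance $\sigma^2$, and that some of them are missing at random. The missingness mechanism may be unknown, and its pattern need not be monotone. The moments of the observed total can still be bounded through the law of the sample size alone. Theorem \ref{thm:second} gives
\[
\E S^2\le2\mu^2\E|T|^2+2\sigma^2\E|T|-\mu^2(\E|T|)^2,
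\]
which is the bound obtained in \cite{source} for stopping times. For $p\ge2$ and $X_1\in L^p$, apply Theorem \ref{thm:upper} to the variables $X_i-\mu$, and then Rosenthal's inequality in the form of \cite{Pinelis} conditionally on $T$. This gives
\[
\big\|S-\mu|T|\big\|_p\le C\,C_p\Big(\sqrt p\,\sigma\,\big\||T|^{1/2}\big\|_p+p\,\|X_1-\mu\|_p\,(\E|T|)^{1/p}\Big).
\]
When $\Delta_p\ge e^{-p}$, and in particular at every odd integer, this agrees with the usual bound for independent sums up to an absolute factor.

\begin{remark}[Local sets of Gaussian fields]
Theorem \ref{thm:pair} also applies to dependent Gaussian data. Let $(h_i)_{i\in I}$ be any centered Gaussian vector, such as a discrete Gaussian free field, and suppose that $\pro(T=A\mid h)=\phi_A(h_A)$. Let $Y$ be a linear function of $h$. Given $(T,h_T)$, the variable $Y$ is Gaussian. Denote its conditional mean by $X$ and its conditional variance by $\var Y-\tau$. Conditioning in $\E e^{\lambda Y}=e^{\lambda^2\var Y/2}$ shows that $(X,\tau)$ is a Wald pair. Thus $\E|X|^p\le z_p^p\,\E\tau^{p/2}$ for all $p>0$, whether or not the local set $T$ can be explored sequentially.
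\end{remark}

\section{Concluding Remarks}

The upper decoupling inequality holds for every ignorable sample and every $p\ge1$. A filtration cannot be dispensed with, however, if one wants a constant that stays bounded to the right of the even integers, or a reverse inequality for centered variables at exponents $p>1$ outside $\PP$. Even moments show neither of these failures.

Two questions are left open. First, we have not determined the growth of $C_p$ along the even integers, where we know only that $1\le C_p\le Cp$. Theorem \ref{thm:upper}(i) does give $\|S\|_p\le C\|S'\|_{p+e^{-p}}$ at these exponents. Second, the samples of Proposition \ref{prop:realize} use auxiliary randomization. Our inequalities apply in particular to samples that are functions of the data, but we do not know whether the counterexamples can be chosen from this smaller class.

\end{document}
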